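\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{dsfont}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\given}{\,|\,}
\newcommand{\law}{\mathsf{Law}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathds{1}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\la}{\lambda}
\newcommand{\sT}{{\mathsf{T}}}
\newcommand{\Ber}{\textnormal{Ber}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{eg}[thm]{Example}

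\title{Doubt and Recovery from Overconfidence in Bayesian Sampling Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deshpande, Mossel and Sohn showed that Bayesian agents who exchange posterior samples learn optimally when they know where the samples come from, and become certain of a wrong answer when they mistake the samples for fresh data. We ask what happens when the agents are only \emph{almost} sure that the data are fresh. In their Bernoulli model, we let each agent give prior probability $\delta$ to the truth, which is that it is listening to agents like itself.

We prove that every $\delta>0$ leads to the optimal posterior on every connected network, and we study how long this takes as $\delta\to0$. Two agents follow the overconfident dynamics for $\delta^{-\gamma+o(1)}$ rounds and then recover, where $\gamma=(39+9\sqrt5)/31\approx1.907$. An observer with the same doubt, watching agents who have none, would need about $\delta^{-41}$ rounds. We obtain the sharp exponent, in terms of a Riccati equation, for every vertex-transitive network with spectral gap above $1/2$. For an arbitrary network we find the exponent at which recovery first has non-vanishing probability, and we show that $\delta^{-2-o(1)}$ rounds suffice with high probability.
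\end{abstract}

\section{Introduction}

Can a learner find out that its data are an echo of its own opinions?

Deshpande, Mossel and Sohn~\cite{DMS22} study agents on a network who communicate by sampling from their posteriors. For agents estimating the bias of a coin, they prove two contrasting results. If the agents understand how the messages are produced, their posterior means converge to the one given all private signals. If two agents take each message for a new toss of the coin, their posteriors collapse to a point mass at a wrong location. In both results the agents are certain about the origin of their data.

Here we remove that certainty. Each agent believes with probability $1-\delta$ that it receives new tosses, and with probability $\delta$ that it receives the messages of other agents who reason as it does. It updates this doubt by Bayes' rule, together with its belief about the coin. The two models of~\cite{DMS22} are the endpoints $\delta=1$ and $\delta=0$. We show that the long-run outcome is optimal for all $\delta>0$, and that overconfidence survives as a transient phase whose length can be computed.

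Agents who mistake repeated information for new information have been studied extensively in economics, see e.g.~\cite{ER10,Boh16,BH21}. In those works an agent never questions its model. Ba~\cite{Ba21} considers a single agent who switches models according to a Bayes factor, and characterizes the wrong models that can persist. Cho and Kasa~\cite{CK17} show, in an asset pricing model, that a Bayesian's doubts can be self-fulfilling because they feed back into the data. Feedback of this kind is central below. Classical merging theorems~\cite{BD62,KL93} say that positive prior weight on the truth leads to correct \emph{forecasts}. This does not settle our question. A naive agent that is fed its own messages is a P\'olya urn: it forecasts them perfectly, and still becomes certain of a wrong value.

For $\delta=0$ the process is a system of interacting urns. Aletti, Crimaldi and Ghiglietti~\cite{ACG17} prove synchronization and central limit theorems for such systems, with a change of regime at eigenvalue $1/2$ as in Friedman's urn~\cite{Fre65}. They also construct tests of the network structure for a statistician who sees every urn. We need a different quantity, the growth exponent of the likelihood ratio for an agent who sees only part of the system. We know of no earlier computation of this exponent or of the recovery time.

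\subsection{Language models that suspect their data}

In~\cite{DMS22} the misspecified agents stand for language models that train on each other's output while taking it for human text. Our agents stand for models that allow a small chance that the text is synthetic. Within this abstraction, the results say that a well-connected echo chamber is very hard to detect by looking alone. It is exposed much sooner when the participants let their suspicion influence what they say. Each suspicious agent biases its output slightly, and that bias is evidence for the others.

\section{Models and main results}\label{sec:model}

Section~\ref{subsec:model} defines the model and states the learning result. Section~\ref{subsec:evidence} gives the rate at which evidence accumulates among agents without doubt. Section~\ref{subsec:recovery} contains the main theorem, on the recovery time.

\subsection{The skeptical Bernoulli sampling model}\label{subsec:model}

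Let $G$ be a connected simple graph on $V=\{1,\dots,n\}$, $n\ge2$, with neighborhoods $\partial i$ and degrees $d_i$. The state $\theta$ is uniform on $[0,1]$, and the signals $S_i\sim\Ber(\theta)$ are independent given $\theta$. The optimal posterior $\nu^*=\law(\theta\given S_1,\dots,S_n)$ is a beta distribution, determined by its mean
\[
W=\frac{1+S_1+\dots+S_n}{n+2}.
\]
In round $t\ge1$, agent $i$ draws a point from its posterior $\nu_i(t)$, tosses a coin with that bias, and sends the outcome $X_i(t)$ to its neighbors. All draws are conditionally independent. The information of agent $i$, and the full history, are
\[
\KK_i(t)=\sigma\big(S_i,(X_j(s))_{j\in\partial i,s<t}\big),\qquad \FF(t)=\sigma\big((S_j)_{j\in V},(X_j(s))_{j\in V,s<t}\big).
\]

Let $\Q_i$ be the \emph{naive} law, under which $S_i$ and all bits received by $i$ are i.i.d.\ $\Ber(\theta)$ given $\theta$. Let $\P_\delta$ be the actual law of the process. For $\delta\in[0,1]$, the posterior $\nu_i(t)$ is the conditional law of $\theta$ given $\KK_i(t)$ under $(1-\delta)\Q_i+\delta\P_\delta$. This is a valid recursion, since $\nu_i(t)$ involves $\P_\delta$ only through the rounds before $t$. It corresponds to a common prior under which, with probability $1-\delta$, all incoming messages are replaced by new tosses.

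Let $\Lambda_i^\delta(t)$ be the likelihood ratio $d\P_\delta/d\Q_i$ on $\KK_i(t)$. The \emph{doubt} of agent $i$ is
\[
q_i(t)=\frac{\delta\Lambda_i^\delta(t)}{1-\delta+\delta\Lambda_i^\delta(t)},\qquad\text{so that}\quad q_i(1)=\delta.
\]
With $N_i(t)=3+d_i(t-1)$, its posterior means under the two hypotheses are
\[
M_i(t)=\frac{1+S_i+\sum_{j\in\partial i}\sum_{s<t}X_j(s)}{N_i(t)},\qquad b_i(t)=\E_\delta[W\given\KK_i(t)].
\]
Hence, given $\FF(t)$, the messages are independent, and
\begin{equation}\label{eq:rule}
X_i(t)\sim\Ber(m_i(t)),\qquad m_i(t)=(1-q_i(t))M_i(t)+q_i(t)b_i(t).
\end{equation}

\begin{thm}[Any doubt restores learning]\label{thm:learning}
For every $\delta\in(0,1)$ and $i\in V$, we have $q_i(t)\to1$ and $\TV(\nu_i(t),\nu^*)\to0$, $\P_\delta$-almost surely.
\end{thm}

\subsection{Evidence in the misspecified model}\label{subsec:evidence}

Let $A_{jk}=\one(k\in\partial j)/d_j$ be the random walk matrix of $G$. It is diagonalizable with real eigenvalues. Let $\la<1$ be the second largest, taken with its sign.

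\begin{defn}[Evidence exponents]\label{def:kappa}
Suppose $\la<1/2$ and fix $i\in V$. Let $O$ be the coordinate projection of $\R^n$ onto $\partial i$, and let $H=I-O$. Let $J$ be the matrix with $Jx=x-x_i\bone$. Let $\Sigma$ and $\Pi$ be the positive semidefinite solutions of
\begin{align}
JA\Sigma+\Sigma(JA)^\sT+JA(JA)^\sT&=\Sigma,\label{eq:lyap}\\
AH\Pi+\Pi HA^\sT+AHA^\sT&=\Pi+\Pi O\Pi.\label{eq:ricc}
\end{align}
Put $\kappa_i=\frac12\tr O(\Sigma-\Pi)$ and $\kappa=\max_i\kappa_i$. If $\la\ge1/2$, put $\kappa=\infty$.
\end{defn}

Section~\ref{subsec:proof:evidence} shows that the solutions exist and are unique, and that $\kappa_i\ge0$. The matrix $\Sigma$ measures how far the other agents' estimates are from that of $i$. The matrix $\Pi$ is the part of this discrepancy that $i$ cannot infer.

\begin{thm}[Growth of the evidence]\label{thm:evidence}
The following limits hold in $\P_0$-probability as $t\to\infty$. If $\la<1/2$, then $\log\Lambda_i^0(t)/\log t\to\kappa_i$ for every $i$. If $\la\ge1/2$, then $\max_i\log\Lambda^0_i(t)/\log t\to\infty$.
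\end{thm}

The main step in the proof is a discrete integration by parts, which shows that the agent's exact nonlinear filter is asymptotically a Kalman filter.

\subsection{The recovery time}\label{subsec:recovery}

Fix any $\eps\in(0,1)$ and define the \emph{recovery time}
\[
\tau=\min\big\{t:\ \TV(\nu_i(s),\nu^*)\le\eps\text{ for all }i\in V\text{ and }s\ge t\big\}.
\]
If $\la<1/2$, let
\[
\gamma=\frac{2}{1+2\kappa},\qquad\bar\gamma=2-2\gamma\min_i\kappa_i.
\]
If $\la\ge1/2$, let $\gamma=0$ and $\bar\gamma=2$. In all cases $\gamma\le\bar\gamma\le2$. When $\la<1/2$ and the $\kappa_i$ are all equal, $\gamma=\bar\gamma$.

\begin{thm}[Recovery time]\label{thm:main}
Fix a connected graph $G$ and $a>0$, and let $\delta\to0$.
\begin{enumerate}
\item[(a)] If $a<\gamma$, then the total variation distance between $\P_\delta$ and $\P_0$ on $\FF(\lfloor\delta^{-a}\rfloor)$ tends to $0$, and $\P_\delta(\tau\le\delta^{-a})\to0$.
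\item[(b)] If $a>\gamma$, then $\liminf\P_\delta(\tau\le\delta^{-a})\ge c$, where $c>0$ depends only on $G$.
\item[(c)] If $a>\bar\gamma$, then $\P_\delta(\tau\le\delta^{-a})\to1$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:transitive}
If $G$ is vertex-transitive and $\la<1/2$, then $\log\tau/\log(1/\delta)\to2/(1+2\kappa)$ in probability.
\end{cor}

The exponent has a simple explanation. While the agents behave naively, the largest doubt is about $\delta t^{\kappa}$. By \eqref{eq:rule} it biases the messages by a similar amount, and such a bias becomes visible when it exceeds $t^{-1/2}$. The difficulty is that different agents may push in opposite directions, so that their biases cancel and nobody sees anything unusual. We exclude this by an agreement argument at the scale $t^{-1/2}$.

\begin{eg}[Complete graphs]\label{eg:complete}
Let $G=K_n$ and $d=n-1$, and let $o$ be the indicator vector of $\partial i$. Then $JA=-J/d$, $Ho=0$ and $AHA^\sT=oo^\sT/d^2$. Substitution shows that $\Sigma=JJ^\sT/(d(d+2))$ and $\Pi=\rho\,oo^\sT/d$, where $\rho>0$ solves $\rho^2+\rho=1/d$. Therefore
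\[
\kappa=\frac1{n+1}-\frac14\left(\sqrt{\frac{n+3}{n-1}}-1\right).
\]
For two agents, the case treated in~\cite{DMS22},
\[
\kappa=\frac{7-3\sqrt5}{12}\approx0.0243,\qquad\gamma=\frac{39+9\sqrt5}{31}\approx1.907.
\]
As $n\to\infty$ we have $\gamma\to2$, so the bound $2$ on the exponent cannot be improved uniformly over graphs.
\end{eg}

\begin{eg}[Cycles]
The $n$-cycle has $\la=\cos(2\pi/n)$. For $n\le5$, recovery takes a positive power of $1/\delta$. For $n\ge6$ it takes less than any given power, with probability bounded away from zero.
\end{eg}

\section{Proofs}\label{sec:proof}

We prove the three theorems in order. Two lemmas on urn recursions are proved in Appendix~\ref{sec:omitted}. We write ``whp'' for ``with probability tending to one''. Limits of random variables are in probability unless stated otherwise.

Every finite history has positive probability. Hence $\Lambda_i^\delta$ is a $\Q_i$-martingale and $1/\Lambda_i^\delta$ is a $\P_\delta$-martingale, and both are positive and start at $1$. For a $\KK_i$-stopping time $\rho$ and an event $\BB\in\KK_i(\rho)$,
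\begin{equation}\label{eq:change}
\P_\delta\big(\BB,\ \rho<\infty,\ \Lambda_i^\delta(\rho)\le K\big)\le K\,\Q_i(\BB).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:learning}}

The two lemmas of this section concern a sequence of parameters along which $t\to\infty$, while $\delta\in(0,1)$ may vary. This will let us use them again for Theorem~\ref{thm:main}.

Let $\bar X_j(r)$ be the average of $X_j(1),\dots,X_j(r-1)$. Define the \emph{alarm time} $\alpha_i(t,h)$ as the first $s\ge t$ at which the numbers $\bar X_j(r)$, for $j\in\partial i$ and $t\le r\le s$, do not fit in a closed interval of length $2h$. It is a $\KK_i$-stopping time.

\begin{lemma}\label{lem:alarm}
If $h\le1$ and $th^2/\log(t/\delta)\to\infty$, then whp $q_i(s)\ge1-1/t$ for all $s\ge\alpha_i(t,h)$.
\end{lemma}

\begin{proof}
An alarm requires $|\bar X_j(r)-\theta|>h$ for some $j\in\partial i$ and $r\ge t$. By Hoeffding's inequality, this has $\Q_i$-probability at most $2n\sum_{r\ge t}e^{-2(r-1)h^2}=o(\delta/t)$. Apply \eqref{eq:change} with $K=t/\delta$ and with $\rho$ the first $s\ge\alpha_i(t,h)$ at which $\Lambda_i^\delta(s)\le K$. It shows that $\rho=\infty$ whp.
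\end{proof}

Given a window $[T,2T)$, let $Z_j$ be the average of $X_j(s)$ over it. Since $TZ_j=(2T-1)\bar X_j(2T)-(T-1)\bar X_j(T)$, the following holds when $t\le T$ and $\alpha_i(t,h)>2T$: for some $p$,
\begin{equation}\label{eq:quiet}
|\bar X_j(r)-p|\le h\quad\text{and}\quad|Z_j-p|\le3h\qquad(j\in\partial i,\ t\le r\le2T).
\end{equation}
Call a $[0,1]$-valued variable \emph{almost known} if, for each $i$, it is within $o(1)$ in $L^1$ of a $\KK_i(2T)$-measurable variable.

\begin{lemma}[Agreement on a window]\label{lem:window}
Suppose $t\to\infty$, $t'/t\to\infty$ and $\log(1/\delta)=O(\log t)$. Let $\sigma_i$ be the first $s\ge1$ with $q_i(s)\ge t^{-1/2}\log^4t$. There is a deterministic $T\in[t,t'/2]$ such that, with $Z=Z_1$:
\begin{enumerate}
\item[(i)] $Z_i-Z\to0$ for every $i$. In particular, $Z$ is almost known.
\item[(ii)] $(b_i(2T)-Z)\one(\sigma_i\le2T)\to0$ for every $i$.
\item[(iii)] If $\Gamma$ is almost known and $\Gamma\one(\sigma_i>2T)\to0$ for every $i$, then $\Gamma\cdot(W-Z)\to0$.
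\end{enumerate}
\end{lemma}

\begin{proof}
Put $h=t^{-1/2}\log t$, $h_1=h\log t$, $h_2=h\log^2t$ and $\alpha_i=\alpha_i(t,h)$. Lemma~\ref{lem:alarm} applies to $\alpha_i$. The inverse odds $(1-q_i)/q_i$ form a positive martingale, so the maximal inequality shows that whp $q_i(s)\ge h_2$ for all $s\ge\sigma_i$.

\emph{Choice of the window.} As $T$ ranges over $t,2t,4t,\dots$, the quantities
\[
\sum_i\Big(\P_\delta(T<\alpha_i\le2T)+\P_\delta(T<\sigma_i\le2T)+\E_\delta\big(b_i(2T)-b_i(T)\big)^2\Big)
\]
sum to at most $3n$. Choose $T\le t'/2$ for which this quantity is $o(1)$, and write $b_i=b_i(2T)$. By Doob's inequality, $b_i(s)=b_i+o(1)$ uniformly on the window. Let $\mu_i$ be the average of $m_i(s)$ over the window. Then $\E_\delta(Z_i-\mu_i)^2\le1/T$, so $|Z_i-\mu_i|\le h$ whp.

\emph{The direction of the bias.} We claim that whp, for all $i$ and $j\in\partial i$,
\begin{align}
\pm(\mu_i-\mu_j)\ge h_1\quad&\Longrightarrow\quad\pm(b_i-\mu_i)\ge-o(1),\label{eq:sign}\\
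|\mu_i-\mu_j|\le2h_1\ \text{ and }\ \sigma_i\le T\quad&\Longrightarrow\quad|b_i-\mu_i|=o(1).\label{eq:small}
\end{align}
If $\alpha_i\le T$, then $q_i\ge1-1/t$ on the window. Thus $\mu_i=b_i+o(1)$, and both statements hold. Otherwise we may assume $\alpha_i>2T$. Now $M_i(s)$ is within $3/s$ of the mean of $(\bar X_k(s))_{k\in\partial i}$, so \eqref{eq:quiet} gives $|M_i(s)-\mu_j|\le6h$ on the window. Averaging \eqref{eq:rule}, we obtain
\[
\big|\mu_i-\mu_j-\bar q\,(\tilde b-\mu_j)\big|\le6h.
\]
Here $\bar q\in(0,1]$ is the average of $q_i(s)$, and $\tilde b=b_i+o(1)$ is the $q_i$-weighted average of $b_i(s)$. If $\mu_i-\mu_j\ge h_1>6h$, then $\tilde b-\mu_j\ge\mu_i-\mu_j-6h$. This gives \eqref{eq:sign}, the other sign being symmetric. Under the hypotheses of \eqref{eq:small} we have $\bar q\ge h_2$, so $|\tilde b-\mu_j|\le3h_1/h_2\to0$. The claim follows.

\emph{Opposite biases cannot persist.} This step is an approximate form of Aumann's argument~\cite{Aum76,MS89}. Let $g(x)=\min\{1,(x-1)_+\}$. For an edge $ij$, put $\chi=g((\mu_i-\mu_j)/h_1)$. Replacing $\mu_j$ by $Z_j$ makes $\chi$ measurable for $\KK_i(2T)$, and replacing $\mu_i$ by $Z_i$ makes it measurable for $\KK_j(2T)$. Each replacement costs at most $T^{-1/2}/h_1=o(1)$ in $L^1$. So $\E_\delta[\chi b_i]$ and $\E_\delta[\chi b_j]$ both equal $\E_\delta[\chi W]+o(1)$, and hence
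\[
\E_\delta\Big[\chi\,\big((b_i-\mu_i)+(\mu_i-\mu_j)+(\mu_j-b_j)\big)\Big]\to0.
\]
By \eqref{eq:sign}, applied at both ends of the edge, each of the three bounded terms is at least $-o(1)$ whp on $\{\chi>0\}$. So each term, multiplied by $\chi$, tends to zero. The same is true with $i$ and $j$ exchanged. Thus $\mu_i-\mu_j$ and $b_i-\mu_i$ tend to zero on $\{|\mu_i-\mu_j|\ge2h_1\}$. Connectivity now gives (i). Together with \eqref{eq:small} and the choice of $T$, we get (ii).

\emph{From agreement to learning.} We use the orthogonality argument of~\cite{MST11,DMS22}. For each $i$ and each $f\in\{1,S_i,Z\}$,
\[
\E_\delta[\Gamma(W-Z)f]=\E_\delta[\Gamma(b_i-Z)f]+o(1)\to0.
\]
Since $W-Z$ is a fixed linear combination of $1,S_1,\dots,S_n,Z$, it follows that $\E_\delta[\Gamma(W-Z)^2]\to0$.
\end{proof}

Let $p_{i,w}(s)=\P_\delta(W=w\given\KK_i(s))$. Under $\P_\delta$, the messages are independent of $\theta$ given the signals. So $\nu_i(s)$ is a mixture in which $\nu^*$ has weight at least $q_i(s)p_{i,W}(s)$, and
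\begin{equation}\label{eq:tv}
\TV(\nu_i(s),\nu^*)\le1-q_i(s)\,p_{i,W}(s).
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:learning}}
Apply Lemma~\ref{lem:window} with $\delta$ fixed and $t'=t^2$. For large $t$ every $\sigma_i$ equals $1$, so we may take $\Gamma=1$. Thus, for $j\in\partial i$, we have $Z_j\to W$ almost surely along some deterministic sequence of windows. In particular, $W$ is almost surely a function of the observations of $i$, and $p_{i,W}(s)\to1$ almost surely by martingale convergence. Under $\Q_i$ the same averages converge to $\theta$, which almost surely lies outside the finite range of $W$. The two laws of the observations are therefore mutually singular, so $\Lambda_i^\delta(s)\to\infty$ almost surely under $\P_\delta$. Now use \eqref{eq:tv}.\qed

\subsection{Proof of Theorem~\ref{thm:evidence}}\label{subsec:proof:evidence}

Throughout this section the measure is $\P_0$. Let $\xi(t)=X(t)-M(t)\in\R^n$. Given $\FF(t)$, its coordinates are independent and centered, with variances $v_j(t)=M_j(t)(1-M_j(t))$. Since $d_j/N_j(t+1)=1/t+O(t^{-2})$,
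\begin{equation}\label{eq:urn}
M(t+1)=M(t)+\tfrac1t\big((A-I)M(t)+A\xi(t)\big)+O(t^{-2}),
\end{equation}
with a deterministic constant in the error. The next two lemmas use standard urn methods, see~\cite{Pem90,ACG17}.

\begin{lemma}\label{lem:urn}
Almost surely $M(t)\to M_\infty\bone$, where $0<M_\infty<1$. The law of $M_\infty$ has no atoms and charges $(0,\eta)$ for every $\eta>0$. If $\la\ge1/2$ and $\ell$ is a real left eigenvector of $A$ for $\la$, then $\sqrt t\,|\ell^\sT M(t)|\to\infty$ in probability.
\end{lemma}

Write $v_\infty=M_\infty(1-M_\infty)$. The lemma implies that
\begin{equation}\label{eq:interior}
\P_0\big(M_j(t)\in[\eta,1-\eta]\text{ for all }j,t\big)\to1\quad\text{as }\eta\to0.
\end{equation}
Call a matrix \emph{subcritical} if all its eigenvalues have real part less than $1/2$.

\begin{lemma}\label{lem:linear}
Let $C$ be subcritical, let $y(1)$ be bounded, and suppose that the adapted process $y$ satisfies
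\[
y(t+1)=y(t)+\tfrac1t\big((C-I)y(t)+B\xi(t)\big)+O(t^{-2}).
\]
Let $\Xi$ be the unique solution of $C\Xi+\Xi C^\sT+BB^\sT=\Xi$. Then $\E|y(t)|^4=O(t^{-2})$, and
\[
\sqrt t\,y(t)-\frac1{\sqrt t}\sum_{s<t}(s/t)^{-C}B\xi(s)\to0\ \text{ in }L^2,\qquad\frac1{\log t}\sum_{s<t}y(s)y(s)^\sT\to v_\infty\Xi\ \text{ in }L^1.
\]
\end{lemma}

Assume for now that $\la<1/2$, and fix $i$. We apply Lemma~\ref{lem:linear} to two processes. The first is the discrepancy $D(t)=JM(t)$. By \eqref{eq:urn}, it satisfies the recursion with $C=B=JA$. The spectrum of $JA$ is that of $A$ with $1$ replaced by $0$. So $JA$ is subcritical, and $\Xi$ is the matrix $\Sigma$ of \eqref{eq:lyap}.

The second is the error of a linear filter. We recall a theorem on Riccati equations~\cite{Kuc72}. Consider the eigenvectors of a real matrix $F$ whose eigenvalues have nonnegative real part. Suppose that no such left eigenvector $x^*$ has $x^*U=0$, and no such right eigenvector $x$ has $Ox=0$. Then $F\Pi+\Pi F^\sT+UU^\sT=\Pi O\Pi$ has a unique positive semidefinite solution, and all eigenvalues of $F-\Pi O$ have negative real part.

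Take $U=AH$ and $F=AH-\frac12I$. A left eigenvector with $x^*AH=0$ has eigenvalue $-1/2$. A right eigenvector as above with $Ox=0$ is an eigenvector of $A$ with eigenvalue at least $1/2$. It is therefore constant, which contradicts $Ox=0$. So \eqref{eq:ricc} determines $\Pi$, and $C:=AH-\Pi O$ is subcritical. Since $HO=0$, equation \eqref{eq:ricc} can be rewritten in either of the forms
\begin{equation}\label{eq:forms}
C\Pi+\Pi C^\sT+CC^\sT=\Pi,\qquad\Pi-\Pi C^\sT=AH(\Pi+A^\sT).
\end{equation}
Define a $\KK_i$-adapted process by $\widetilde M(1)=0$ and
\[
\widetilde M(t+1)=\widetilde M(t)+\tfrac1t\Big((A-I)\widetilde M(t)+(A+\Pi)O\big(X(t)-\widetilde M(t)\big)\Big).
\]
The error $e=M-\widetilde M$ satisfies the recursion of Lemma~\ref{lem:linear} with this $C$ and with $B=C$. By \eqref{eq:forms}, the corresponding $\Xi$ is $\Pi$. The next lemma says that the agent cannot improve on this filter.

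\begin{lemma}\label{lem:filter}
The variable $\hat e(t)=\E[e(t)\given\KK_i(t)]$ satisfies $t\,\E|\hat e(t)|^2\to0$.
\end{lemma}

\begin{proof}
By the fourth moment bound, it is enough to prove that $\sqrt t\,\hat e(t)\to0$ in $L^1$. So fix $\varphi\in\R^n$, and let $\Psi=\Psi_t$ be any $\KK_i(t)$-measurable variable with $|\Psi|\le1$. We must show that $\E[\Psi\sqrt t\,\varphi^\sT e(t)]\to0$. For $\psi:(0,1]\to\R^n$, write $I_t(\psi)=t^{-1/2}\sum_{s<t}\psi(s/t)^\sT\xi(s)$. Lemma~\ref{lem:linear} gives $\sqrt t\,\varphi^\sT e(t)=I_t(w)+o(1)$ in $L^2$, where
\[
w=C^\sT f,\qquad f(z)=z^{-C^\sT}\varphi,\qquad|f(z)|=O(z^{-1/2+\beta})\ \text{ for some }\beta>0.
\]

\emph{A representation of $w$.} Let $u=H(\Pi+A^\sT)f$, which vanishes on the coordinates in $\partial i$. By \eqref{eq:forms}, $(z\Pi f(z))'=Au(z)$. Also $u-\Pi f=C^\sT f$. Therefore
\[
w(z)=u(z)-z^{-1}A\int_0^zu.
\]
For $z_0\in(0,1)$, let $u_0=u\one_{[z_0,1]}$, and define $w_0$ from $u_0$ by the same formula. Then $w-w_0$ is $O(z^{-1/2+\beta})$ for $z<z_0$ and $O(z_0^{1/2+\beta}/z)$ for $z\ge z_0$. Hence $\limsup_t\E I_t(w-w_0)^2=O(z_0^{2\beta})$.

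Let $\EE$ be the event that all $M_k(\lceil z_0t\rceil)$ lie in $[\eta,1-\eta]$. By \eqref{eq:interior} and the $L^2$ bound on $I_t(w)$, it suffices to show that $\E[\Psi\one_\EE I_t(w_0)]\to0$ for fixed $z_0$ and $\eta$. The numbers of zeros and of ones received cannot decrease. So on $\EE$, all $v_k(r)$ with $z_0t\le r\le t$ are bounded below by a positive constant.

\emph{Flipping an unobserved bit.} Let $j\notin\partial i$ and $z_0t\le s<t$. Change $X_j(s)$ from $0$ to $1$, and keep all other bits fixed. This does not affect $\Psi\one_\EE$. It raises $M_k(r)$ by $1/N_k(r)$ for $k\in\partial j$ and $r>s$, and changes no other $M_k(r)$. So it multiplies the probability of the history by $L_{j,s}M_j(s)/(1-M_j(s))$, where
\[
L_{j,s}=\prod_{s<r<t}\prod_{k\in\partial j}\Big(1+\frac{\xi_k(r)}{N_k(r)v_k(r)}\Big).
\]
Since $\xi_j=(1-M_j)X_j-M_j(1-X_j)$, we obtain the exact identity
\begin{equation}\label{eq:flip}
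\E[\Psi\one_\EE\,\xi_j(s)]=\E\big[\Psi\one_\EE\,M_j(s)(1-X_j(s))(L_{j,s}-1)\big].
\end{equation}
On $\EE$, the product $L_{j,s}$ has $O(t)$ factors, each equal to $1$ plus a martingale difference of size $O(1/t)$. Its partial products are thus $1+O(t^{-1/2})$ in $L^2$. By orthogonality, $L_{j,s}-1$ differs from the sum of these martingale differences by $O(1/t)$ in $L^2$. Multiply \eqref{eq:flip} by $t^{-1/2}u_j(s/t)$ and sum over $j$ and $s$. This gives
\[
\E[\Psi\one_\EE I_t(u_0)]=\E\Big[\Psi\one_\EE\,t^{-1/2}\!\!\sum_{z_0t\le r<t}c(r)^\sT\xi(r)\Big]+O(t^{-1/2}),
\]
where the $\FF(r)$-measurable coefficients are
\[
c_k(r)=\frac1{N_k(r)v_k(r)}\sum_{j\in\partial k}\ \sum_{z_0t\le s<r}u_j(s/t)\big(v_j(s)-M_j(s)\xi_j(s)\big).
\]
They are bounded on $\EE$. The terms containing $\xi_j(s)$ contribute $O(t^{-1/2})$ in $L^2$. Moreover $N_k(r)\sim d_kr$, and almost surely $v_j(s)/v_k(r)\to1$ uniformly. So $\one_\EE\big(c(r)-(t/r)A\int_0^{r/t}u_0\big)\to0$ in $L^2$, uniformly in $r$. By orthogonality again, $\E[\Psi\one_\EE I_t(w_0)]\to0$.
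\end{proof}

\paragraph{Proof of Theorem~\ref{thm:evidence} for $\la<1/2$}
Let $\hat D(s)=\E[D(s)\given\KK_i(s)]$. The vector $D-e=\widetilde M-M_i\bone$ is $\KK_i$-adapted, so $\hat D=D-e+\hat e$. Apply Lemma~\ref{lem:linear} to the stacked vector $(D,e)$. After division by $\log t$, the sums over $s<t$ of
\[
|OD|^2,\qquad|Oe|^2,\qquad\langle O(D-e),Oe\rangle
\]
converge in $L^1$ to $v_\infty\tr O\Sigma$, $v_\infty\tr O\Pi$ and $cv_\infty$, for some constant $c$. The third summand has expectation $\E\langle O(D-e),O\hat e\rangle=o(1/s)$ by Lemma~\ref{lem:filter}, so $c=0$. Using Lemma~\ref{lem:filter} once more to replace $D-e$ by $\hat D$, we get
\begin{equation}\label{eq:sum}
\frac1{\log t}\sum_{s<t}|O\hat D(s)|^2\to2\kappa_iv_\infty.
\end{equation}

It remains to relate this sum to the likelihood ratio. Put $\rho_s^2=1/s+\E[|D(s)|^2\given\KK_i(s)]$. Then $\E\rho_s^4=O(s^{-2})$. So $\sum_s\rho_s^3<\infty$ almost surely, and $\E\sum_{s<t}\rho_s^2=O(\log t)$. Write $p=M_i(s)$ and $v=v_i(s)$. Consider the law, given $\KK_i(s)$, of the bits $x\in\{0,1\}^{\partial i}$ received in round $s$. Under $\P_0$, its density relative to i.i.d.\ $\Ber(p)$ bits is
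\[
\E\Big[\prod_{j\in\partial i}\Big(1+D_j(s)\frac{x_j-p}{v}\Big)\,\Big|\,\KK_i(s)\Big]=1+\sum_{j\in\partial i}\hat D_j(s)\frac{x_j-p}v+O(\rho_s^2).
\]
The implied constants here and below depend on $\inf_sv_i(s)$, which is almost surely positive. Under $\Q_i$ the same formula holds with $\theta-p$ in place of each $D_j(s)$. That variable has conditional mean $0$ and variance $O(1/s)$, so the density is $1+O(1/s)$.

Now expand $r\log r-r+1=\frac12(r-1)^2+O(|r-1|^3)$, with $r$ the ratio of the two densities. Given $\KK_i(s)$, the increment of $\log\Lambda_i^0$ in round $s$ has mean $|O\hat D(s)|^2/(2v)+O(\rho_s^3)$ and variance $O(\rho_s^2)$ for large $s$. The strong law for martingales gives
\[
\log\Lambda_i^0(t)=\sum_{s<t}\frac{|O\hat D(s)|^2}{2v_i(s)}+o(\log t).
\]
Since $v_i(s)\to v_\infty>0$, the result follows from \eqref{eq:sum}.\qed

\paragraph{Proof of Theorem~\ref{thm:evidence} for $\la\ge1/2$}
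Let $\mathbf Z=(Z_j)_{j\in V}$ be the vector of averages over $[T,2T)$, and let $\ell$ be as in Lemma~\ref{lem:urn}. By \eqref{eq:urn}, $\ell^\sT\mathbf Z=c_T\,\ell^\sT M(T)+O(T^{-1/2})$ in $L^2$, with deterministic $c_T\ge1/2$. So $\sqrt T|\ell^\sT\mathbf Z|\to\infty$. Since $(1-\la^2)\ell^\sT\mathbf Z=\ell^\sT(I-A^2)\mathbf Z$, it follows that
\[
\sqrt T\,\max_i\max_{j,j'\in\partial i}|Z_j-Z_{j'}|\to\infty.
\]
Fix $c>0$, and consider the $K=\lfloor\log_2t\rfloor$ windows with $T=1,2,\dots,2^{K-1}$. Let $\BB_i$ be the event that, in at least $K/(2n)$ of them, two neighbors of $i$ have averages differing by at least $c/\sqrt T$. By Markov's inequality, $\P_0(\bigcup_i\BB_i)\to1$. Under $\Q_i$ the windows are independent given $\theta$. For large $c$, Hoeffding's inequality gives $\Q_i(\BB_i)\le2^K(2ne^{-c^2/2})^{K/(2n)}$. For any $R$, we can choose $c$ so that this is at most $t^{-R-1}$. Then \eqref{eq:change} shows that $\max_i\Lambda_i^0(t)>t^R$ whp.\qed

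\subsection{Proof of Theorem~\ref{thm:main}}

The doubts are computed from $\Lambda_i^\delta$, whereas Theorem~\ref{thm:evidence} concerns $\Lambda_i^0$. We pass between them through $\Q_i$, which does not depend on $\delta$.

\begin{lemma}\label{lem:coupling}
Let $\delta\to0$, and let $t\ge1$ and $x>0$ depend on $\delta$, with $tx^2\to0$. Let $\GG$ be the set of histories on which the doubts, computed with parameter $\delta$, satisfy $q_i(s)\le x$ for all $i$ and all $s\le t$.
\begin{enumerate}
\item[(i)] $\P_\delta(\BB\cap\GG)-\P_0(\BB\cap\GG)\to0$, uniformly over $\BB\in\FF(t)$.
\item[(ii)] Suppose also that $\P_0(\max_i\Lambda_i^0(t)\le K)\to1$ for some $K=o(x/\delta)$. Then $\P_\delta(\GG)\to1$, and the total variation distance between $\P_\delta$ and $\P_0$ on $\FF(t)$ tends to $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\P'$ be the law of the process that follows \eqref{eq:rule} until some doubt exceeds $x$ or some $M_j$ leaves $[\eta,1-\eta]$, and follows the naive rule from then on. The relative entropy of $\Ber(m)$ with respect to $\Ber(p)$ is at most $(m-p)^2/(p(1-p))$. So the relative entropy of $\P'$ with respect to $\P_0$ on $\FF(t)$ is at most $ntx^2/(\eta(1-\eta))\to0$. The laws $\P'$ and $\P_\delta$ agree up to the stopping time. Hence $|\P_\delta(\BB\cap\GG)-\P'(\BB\cap\GG)|$ is at most the $\P'$-probability that some $M_j$ leaves $[\eta,1-\eta]$ by time $t$. Pinsker's inequality and \eqref{eq:interior} give (i).

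For (ii), assume $\delta\le1/2$. Outside $\GG$, one of the events $\BB_i=\{\max_{s\le t}\Lambda_i^\delta(s)>x/(2\delta)\}$ occurs. The maximal inequality gives $\Q_i(\BB_i)\le2\delta/x$. By \eqref{eq:change} for $\P_0$, we have $\P_0(\BB_i)\le2K\delta/x+o(1)\to0$. So $\P_0(\GG)\to1$, and (i) completes the proof.
\end{proof}

\paragraph{Proof of part (a)}
Here $\la<1/2$. Take $t=\lfloor\delta^{-a}\rfloor$, $x=t^{-1/2-\beta}$ and $K=t^{\kappa+\beta}$. Since $a(\kappa+1/2)<1$, Lemma~\ref{lem:coupling}(ii) applies for small $\beta>0$, by Theorem~\ref{thm:evidence}. This proves the first assertion. It also shows that whp $\nu_i(t)$ gives weight $1-o(1)$ to a beta law of variance $O(1/t)$. The density of $\nu^*$ is at most $n+1$, so $\TV(\nu_i(t),\nu^*)\to1$. Thus $\tau>t$ whp.\qed

\paragraph{Proof of parts (b) and (c)}
Choose $a_2\in(\gamma,a)$ for (b), and $a_2\in(\bar\gamma,a)$ for (c). Apply Lemma~\ref{lem:window} with $t=\lfloor\delta^{-a_2}\rfloor$ and $t'=\delta^{-a}$. This defines $T$, $Z$ and $\sigma_i$.

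\emph{Step 1: the early consensus.} Under $\P_0$, the variable $M_\infty$ is determined by the observations of each agent $i$. By dominated convergence for conditional expectations (Hunt's lemma), the law given $\KK_i(s)$ of the next bits received by $i$ converges almost surely to that of i.i.d.\ $\Ber(M_\infty)$ bits. The forecast made by $\Q_i$ has the same limit. Hence $\log\Lambda_i^0(s)=o(s)$ almost surely. We can therefore choose an integer $t_0\le\log^2(1/\delta)$, with $t_0/\log(1/\delta)\to\infty$, such that $\P_0(\max_i\Lambda_i^0(t_0)\le\delta^{-1/2})\to1$.

Lemma~\ref{lem:coupling}(ii) applies at time $t_0$ with $x=\delta^{1/4}$. Put $Y=\bar X_1(t_0)$. Under $\P_0$, all running averages converge to $M_\infty$. So under $\P_\delta$ we have $\bar X_j(t_0)-Y\to0$ for every $j$, and $(Y,W)$ converges in distribution to the $\P_0$-law of $(M_\infty,W)$.

\emph{Step 2: leaving the early consensus implies recovery.} We claim that, for each $\eta\in(0,1)$,
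\begin{equation}\label{eq:dichotomy}
\P_\delta\big(|Z-Y|\ge2\eta,\ \tau>t'\big)\to0.
\end{equation}
The variable $\Gamma=g(|Z-Y|/\eta)$ is almost known. If $\alpha_i(t_0,\eta/10)>2T$, then \eqref{eq:quiet} gives $|Z_j-\bar X_j(t_0)|\le4\eta/10$ for $j\in\partial i$, and whp this forces $\Gamma=0$. By Lemma~\ref{lem:alarm}, whp on $\{\Gamma>0\}$ we therefore have
\[
q_i(s)\ge1-1/t_0\qquad\text{for all }i\text{ and all }s\ge2T.
\]
Lemma~\ref{lem:window}(iii) now gives $\Gamma\cdot(W-Z)\to0$. Since $W$ has finite range, $\Gamma\one(W=w)$ is almost known for each $w$. Let $\Gamma_i\in[0,1]$ be a $\KK_i(2T)$-measurable approximation of $\Gamma$. Doob's inequality for the martingale $\Gamma_ip_{i,w}(s)$, $s\ge2T$, shows that
\[
\Gamma\sup_{s\ge2T}|p_{i,w}(s)-\one(W=w)|\to0.
\]
Together with \eqref{eq:tv}, this proves \eqref{eq:dichotomy}.

\emph{Step 3: part (b).} Choose $a_1\in(\gamma,a_2)$, then $R<\kappa$ with $a_1(R+1/2)>1$, and $\beta>0$ with $a_1(1+2\beta)<a_2$. Let $t_1=\lfloor\delta^{-a_1}\rfloor$ and $x=t_1^{-1/2-\beta}$, and let $\GG$ be the event of Lemma~\ref{lem:coupling} for $t_1$ and $x$. Put $\BB_i=\{\Lambda_i^0(t_1)\ge t_1^R\}$, so that $\Q_i(\BB_i)\le t_1^{-R}$. On $\GG$ we have $\Lambda_i^\delta(t_1)\le2x/\delta$. Hence \eqref{eq:change} gives
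\[
\P_\delta(\GG\cap\BB_i)\le2x\,t_1^{-R}/\delta\to0.
\]
Theorem~\ref{thm:evidence} and Lemma~\ref{lem:coupling}(i) give $\P_\delta(\GG\setminus\bigcup_i\BB_i)\to0$. So $\P_\delta(\GG)\to0$.

Since $x\ge t^{-1/2}\log^4t$ for small $\delta$, whp some agent has $\sigma_i\le t$. We always have $b_i\ge1/(n+2)$, so Lemma~\ref{lem:window}(ii) gives $Z\ge1/(n+2)-o(1)$. By \eqref{eq:dichotomy}, Step 1 and Lemma~\ref{lem:urn},
\[
\liminf\P_\delta(\tau\le t')\ge\P_0\Big(M_\infty<\frac1{2(n+2)}\Big)>0.
\]

\emph{Step 4: part (c).} We first show that whp every agent has $\sigma_i\le t$. If $\la\ge1/2$, then $a_2>2$, and so $\sigma_i=1$ for small $\delta$. If $\la<1/2$, choose $a_1\in(0,\gamma)$ and $\beta>0$ such that $1-a_1(\kappa_i-2\beta)<a_2/2$ for all $i$. This is possible because $a_2>\bar\gamma$. Let $t_1=\lfloor\delta^{-a_1}\rfloor$. The event $\{\Lambda_i^0(t_1)\ge t_1^{\kappa_i-\beta}\}$ has $\Q_i$-probability at most $t_1^{-\kappa_i+\beta}$. It holds whp under $\P_\delta$, by Theorem~\ref{thm:evidence} and part (a). So \eqref{eq:change} gives $\Lambda_i^\delta(t_1)\ge t_1^{\kappa_i-2\beta}$ whp, and then
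\[
q_i(t_1)\ge\tfrac12\min\{1,\delta t_1^{\kappa_i-2\beta}\}\ge t^{-1/2}\log^4t.
\]

Lemma~\ref{lem:window}(iii) with $\Gamma=1$ now yields $Z-W\to0$. By \eqref{eq:dichotomy} and Step 1,
\[
\limsup\P_\delta(\tau>t')\le\P_0(|M_\infty-W|\le3\eta).
\]
The right side tends to $0$ with $\eta$, because $M_\infty$ has no atoms and $W$ has finite range.\qed

\section{Further discussion and open directions}

\subsection{A comparison of silent and expressed doubt}

Consider two agents with $\delta=0$, and an auditor who sees what agent~1 sees. The auditor gives prior probability $\delta'$ to $\P_0$ and the rest to $\Q_1$. By Theorem~\ref{thm:evidence}, its posterior odds after $t$ rounds are $\delta' t^{\kappa+o(1)}$. It becomes convinced only at $t=(1/\delta')^{1/\kappa+o(1)}$, where
\[
1/\kappa=21+9\sqrt5\approx41.1.
\]
When the agents themselves hold the doubt, the exponent is about $1.907$. They achieve this without any deliberate experiment. Probability matching makes an agent answer from the unlikely hypothesis now and then, and these rare answers expose the loop.

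\subsection{Open problems}

\begin{itemize}
\item When $\gamma<\bar\gamma$, we prove recovery at exponent $\gamma$ only with probability bounded away from zero. Does Corollary~\ref{cor:transitive} hold on every connected graph? By Lemma~\ref{lem:window}(ii) and \eqref{eq:dichotomy}, it would be enough to show that the estimates $b_i$ of the first agents to doubt are unlikely to settle at the early consensus.
\item For $\la\ge1/2$, what is the true order of $\tau$? The urn fluctuations suggest $(\log(1/\delta))^{1/(2\la-1)}$ for $\la>1/2$, and $\exp(\Theta(\sqrt{\log(1/\delta)}))$ for $\la=1/2$. We have not proved either.
\item Our agents know the graph under the hypothesis that they are networked. What happens if they are also unsure of the graph, or if each neighbor may separately be a source of real data?
\end{itemize}

\begin{thebibliography}{MST11}
\bibitem[ACG17]{ACG17} G.~Aletti, I.~Crimaldi and A.~Ghiglietti, \emph{Synchronization of reinforced stochastic processes with a network-based interaction}, Ann. Appl. Probab. 27 (2017). arXiv:1607.08514.
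\bibitem[Aum76]{Aum76} R.~J.~Aumann, \emph{Agreeing to disagree}, Ann. Statist. 4 (1976).
\bibitem[Ba21]{Ba21} C.~Ba, \emph{Robust model misspecification and paradigm shifts}, arXiv:2106.12727.
\bibitem[BD62]{BD62} D.~Blackwell and L.~Dubins, \emph{Merging of opinions with increasing information}, Ann. Math. Statist. 33 (1962).
\bibitem[Boh16]{Boh16} J.~A.~Bohren, \emph{Informational herding with model misspecification}, J. Econom. Theory 163 (2016).
\bibitem[BH21]{BH21} J.~A.~Bohren and D.~N.~Hauser, \emph{Learning with heterogeneous misspecified models: characterization and robustness}, Econometrica 89 (2021).
\bibitem[CK17]{CK17} I.-K.~Cho and K.~Kasa, \emph{Gresham's law of model averaging}, Amer. Econ. Rev. 107 (2017).
\bibitem[DMS22]{DMS22} Y.~Deshpande, E.~Mossel and Y.~Sohn, \emph{Agreement and statistical efficiency in Bayesian perception models}, arXiv:2205.11561.
\bibitem[ER10]{ER10} E.~Eyster and M.~Rabin, \emph{Na\"ive herding in rich-information settings}, Amer. Econ. J. Microecon. 2 (2010).
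\bibitem[Fre65]{Fre65} D.~A.~Freedman, \emph{Bernard Friedman's urn}, Ann. Math. Statist. 36 (1965).
\bibitem[KL93]{KL93} E.~Kalai and E.~Lehrer, \emph{Rational learning leads to Nash equilibrium}, Econometrica 61 (1993).
\bibitem[Ku\v c72]{Kuc72} V.~Ku\v cera, \emph{A contribution to matrix quadratic equations}, IEEE Trans. Automat. Control 17 (1972).
\bibitem[MS89]{MS89} D.~Monderer and D.~Samet, \emph{Approximating common knowledge with common beliefs}, Games Econom. Behav. 1 (1989).
\bibitem[MST11]{MST11} E.~Mossel, A.~Sly and O.~Tamuz, \emph{From agreement to asymptotic learning}, arXiv:1105.4765.
\bibitem[Pem90]{Pem90} R.~Pemantle, \emph{A time-dependent version of P\'olya's urn}, J. Theoret. Probab. 3 (1990).
\end{thebibliography}

\appendix
\section{Omitted proofs}\label{sec:omitted}

\subsection{Proof of Lemma~\ref{lem:urn}}

\emph{Convergence.} If $\ell^\sT A=\mu\ell^\sT$, then by \eqref{eq:urn} the variable $y=\ell^\sT M$ satisfies
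\begin{equation}\label{eq:mode}
y(t+1)=\Big(1-\frac{1-\mu}t\Big)y(t)+\frac{\mu}{t}\,\ell^\sT\xi(t)+O(t^{-2}).
\end{equation}
The last two terms form an almost surely convergent series. So $y$ converges if $\mu=1$, and $y\to0$ by Kronecker's lemma if $\mu<1$. Hence $M(t)\to M_\infty\bone$.

\emph{The limit is interior.} Let $U(t)=\sum_jN_j(t)M_j(t)\ge1$. Its increment $\Delta=\sum_jd_jX_j(t)$ lies in $[0,n^2]$ and has conditional mean $U(t)(1/t+O(t^{-2}))$. The inequality
\[
\frac1{U+\Delta}\le\frac1U-\frac{\Delta}{(1+n^2)U^2}
\]
gives $\E[1/U(t)]=O(t^{-c})$ for some $c\in(0,1)$. Since $\log(1+z)\ge z-z^2/2$ for $z\ge0$,
\[
\E\log U(t+1)-\E\log U(t)\ge1/t-O(t^{-1-c}).
\]
So $\E\log(U(t)/t)$ is bounded below. The ratio $U(t)/t$ is bounded above and converges to $M_\infty\sum_jd_j$. Fatou's lemma gives $M_\infty>0$ almost surely, and $M_\infty<1$ follows by symmetry.

\emph{The law of the limit.} Let $\pi$ be the stationary distribution of $A$. Then
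\[
M_\infty=\pi^\sT M(t)+\sum_{s\ge t}\frac{\pi^\sT\xi(s)}s+O(1/t).
\]
With positive probability all messages before round $t$ are zero. On that event $\E[M_\infty\given\FF(t)]=O(1/t)$, so $M_\infty$ charges every interval $(0,\eta)$.

Next, $\max_j\sup_{s\ge t}|v_j(s)-v_1(t)|\to0$ in $L^1$. We may therefore apply the martingale central limit theorem conditionally on $\FF(t)$. The conditional law of $\sqrt t\,(M_\infty-\pi^\sT M(t))$ converges weakly, in probability, to a centered normal law with variance $|\pi|^2v_\infty>0$. Its largest atom thus tends to zero. For each $w$ we get $\P_0(M_\infty=w)=\E\,\P_0(M_\infty=w\given\FF(t))\to0$.

\emph{Slow modes.} Let $\mu=\la\ge1/2$, fix $z_0\in(0,1)$, and solve \eqref{eq:mode} from time $\lceil z_0t\rceil$. This expresses $\sqrt t\,y(t)$ as an $\FF(\lceil z_0t\rceil)$-measurable term, plus a martingale sum, plus $o(1)$. As above, the sum is conditionally asymptotically normal, with variance $v_\infty\la^2|\ell|^2\int_{z_0}^1z^{-2\la}dz$. This variance tends to infinity as $z_0\to0$. Hence $\P_0(\sqrt t\,|y(t)|\le R)\to0$ for every $R$.\qed

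\subsection{Proof of Lemma~\ref{lem:linear}}

Choose $\beta\in(0,1/2)$ so that the eigenvalues of $C$ have real part below $1/2-\beta$. In a suitable Euclidean norm, $\|I+(C-I)/r\|\le1-(1/2+\beta)/r$ for large $r$. Hence
\[
\Phi(t,s):=\prod_{r=s}^{t-1}\Big(I+\frac{C-I}r\Big)=O\big((s/t)^{1/2+\beta}\big).
\]
Solving the recursion gives
\[
y(t)=\sum_{s<t}s^{-1}\Phi(t,s+1)B\xi(s)+O(t^{-1/2-\beta}).
\]
The squared norms of the coefficients sum to $O(1/t)$, so Burkholder's inequality gives the fourth moment bound. The matrices $(t/s)\Phi(t,s+1)$ and $(s/t)^{-C}$ are both $O((s/t)^{-1/2+\beta})$. Their difference tends to zero uniformly for $s\ge z_0t$, for any fixed $z_0>0$. This gives the $L^2$ approximation.

Finally, write $y=y(s)$, $y'=y(s+1)$ and $\xi=\xi(s)$. Then
\[
(s+1)y'y'^\sT-s\,yy^\sT=Cyy^\sT+yy^\sT C^\sT-yy^\sT+\frac1sB\xi\xi^\sT B^\sT+\big(B\xi y^\sT+y\xi^\sT B^\sT\big)+r_s,
\]
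where $\E\|r_s\|=O(s^{-3/2})$. Sum over $s<t$ and divide by $\log t$. The left side telescopes and tends to zero in $L^1$. The terms in parentheses form a martingale of $L^2$ norm $O(\sqrt{\log t})$. Also $(\log t)^{-1}\sum_{s<t}\xi(s)\xi(s)^\sT/s\to v_\infty I$ in $L^1$. The map $\Xi\mapsto C\Xi+\Xi C^\sT-\Xi$ is invertible because $C$ is subcritical, and the last assertion follows.\qed

\end{document}
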